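# Gradient-Free Optimization with Measurement Reuse under Noise of Unknown Correlation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many noisy measurements are needed to locate, within $\delta$, the minimizer of a smooth strongly convex function with bounded third derivative in fixed dimension. The noise is additive, serially dependent, and unaffected by the points measured. For stationary Gaussian noise of known covariance, the answer is $m_\delta$, the least $m$ for which the $m\times m$ covariance matrix has an eigenvalue at most $m\delta^3$. This holds up to a factor $\log\log(1/\delta)$, and up to constants when $m_\delta$ is at least a power of $1/\delta$.

The main result is an algorithm that is told nothing about the noise. It combines periodic perturbations with a filter fitted to reused measurements. Its stopping rule is valid for every noise sequence. For all noise with finite second moments, stationary or not, it stops with any prescribed probability below one after $O(m_\delta\,\ell/\log\ell)$ measurements. Here $\ell=\log(m_\delta/\delta)$, and $m_\delta$ is defined through the best time-invariant filter. The factor $\ell/\log\ell$ is optimal in this generality. For stationary Gaussian noise, a factor $\ell/(\log\ell)^2$ is necessary.

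## 1 INTRODUCTION

Simultaneous Perturbation Stochastic Approximation (SPSA) minimizes a function $L$ using two noisy measurements per update (Spall 1992), or one (Spall 1997). In (Abdulla and Bhatnagar 2006), the one-measurement form is improved by subtracting a stored measurement from the current one. The same device appears as residual feedback in (Zhang, Zhou, Ji, and Zavlanos 2020). Abdulla and Bhatnagar also combine reuse with the deterministic perturbations of (Bhatnagar, Fu, Marcus, and Wang 2003). They ask what longer histories or a regression 'critic' could achieve, and why deterministic perturbations do well.

Under independent Gaussian noise, none of these devices can improve the minimax order of $\delta^{-3}$ measurements (Polyak and Tsybakov 1990). A one-measurement method, however, is typically applied to a running system, whose successive errors are dependent. Stored measurements then carry information about the noise, and the order in which points are visited matters. This paper determines how much can be gained in that situation, and how much of the gain survives when the dependence is unknown.

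Earlier work treats dependence mainly as something to withstand. Randomization preserves the classical rates under arbitrary noise with bounded second moment (Granichin 2002; Akhavan, Chzhen, Pontil, and Tsybakov 2023). For Markov noise, worst-case bounds in terms of the mixing time are given in (Prokhorov, Chebykin, Gasnikov, and Beznosikov 2026). Correlated probing reduces the variance of one-measurement SPSA in (Lauand and Meyn 2025). Common random numbers give faster rates, but require control of the noise (Kleinman, Spall, and Naiman 1999). To our knowledge, no earlier method is nearly optimal for each stationary Gaussian noise separately.

Section 2 constructs an estimator from reused measurements. Section 3 finds the minimax complexity for known stationary Gaussian noise and compares it with randomly perturbed recursions. Section 4 contains the main result, an algorithm for unknown noise. Section 5 shows that its overhead cannot be reduced in general, and Section 6 gives examples. The results concern orders of growth. Our constants are large, and we make no claim of practical efficiency.

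An algorithm chooses $x_k\in\mathbb R^p$ from past data and its own random numbers, and observes
$$y_k=L(x_k)+\epsilon_k,\qquad k\ge1 .$$
It *succeeds within $n$ measurements* if it stops by time $n$ with an output $\hat\theta$ satisfying $\|\hat\theta-\theta^*\|\le\delta$.

**Assumption 1** *$L$ belongs to the class $\mathcal L$ of $C^3$ functions with $\mu I\preceq\nabla^2L\preceq MI$, $\|L^{(3)}\|\le\rho$ and minimizer $\|\theta^*\|\le1$. The constants $0<\mu<M$ and $\rho>0$ are known.*

**Assumption 2** *The sequence $(\epsilon_k)$ does not depend on $L$ or on the points measured, and it is independent of the algorithm's random numbers.*

Both assumptions hold throughout. The noise may be deterministic, biased or unbounded. Constants $c,C>0$ depend only on $(p,\mu,M,\rho)$ and on any subscripts shown. We take $\delta$ below a sufficiently small constant of this kind.

For a filter $h=(h_0,\dots,h_{m-1})$, write $(h*z)_k=\sum_jh_jz_{k-j}$. When each $\epsilon_k$ has a finite second moment, define
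$$\lambda_m=\min_{h\in\mathbb C^m,\ \|h\|=1}\ \sup_{k\ge m}E|(h*\epsilon)_k|^2,\qquad m(\eta)=\min\{m:\lambda_m\le m\eta^2\},$$
and put
$$m_\delta=m(\delta^{3/2}),\qquad \ell=\log(m_\delta/\delta).$$
For zero-mean stationary noise, $\lambda_m$ is the smallest eigenvalue of the covariance matrix of $(\epsilon_1,\dots,\epsilon_m)$. Padding $h$ with zeros shows that $\lambda_m$ is nonincreasing. Hence
$$m(\eta/t)\le\lceil t^2\rceil\, m(\eta),\qquad t\ge1. \tag{1}$$

## 2 ALGORITHM SW-1K

In the name of this algorithm, 'SW' stands for square-wave perturbations, '1' for one measurement at a time, and 'K' for known second moments. Its basic operation is a *comparison*, an estimate of
$$\gamma=\tfrac12\big(L(x)-L(x')\big)$$
obtained by switching between two points $x$ and $x'$.

Fix $m$. Let $\Omega_m=\{\pi(2j-1)/(2m):1\le j\le2m\}$, and for $\omega\in\Omega_m$ let
$$\mathcal G_\omega=\Big\{g\in\mathbb C^{2m}:\ \sum_{j=0}^{2m-1}g_je^{-i\omega j}=1,\ \ \|g\|^2\le 2/m\Big\}.$$
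This set is nonempty, compact and convex, and its members satisfy $\|g\|_1\le2$. We first show that some single frequency is as good as the best filter.

**Lemma 1** *Let $\lambda_m<\infty$, and let $\mathcal I$ be a nonempty finite set of integers, all at least $2m$. There are $\omega\in\Omega_m$ and $g\in\mathcal G_\omega$ with*
$$V(g):=\frac1{|\mathcal I|}\sum_{k\in\mathcal I}E|(g*\epsilon)_k|^2\le\frac{2\lambda_m}{m}.$$

*Proof:* Let $h$ attain $\lambda_m$, and write $\tilde h(\omega)=\sum_jh_je^{-i\omega j}$. Put $b^\omega_j=e^{i\omega j}/m$ for $0\le j<m$, and $f^\omega=b^\omega*h$. Then $f^\omega\ne0$, its length is less than $2m$, and its response at $\omega$ is $\tilde h(\omega)$.

The average of $e^{i\omega j}$ over $\Omega_m$ vanishes for $0<|j|<2m$. For any sequence $z$, the average of $|(b^\omega*z)_k|^2$ is therefore $m^{-2}\sum_{j<m}|z_{k-j}|^2$. It follows that
$$\operatorname{avg}_\omega\|f^\omega\|^2=\frac1m,\qquad \operatorname{avg}_\omega V(f^\omega)\le\frac{\lambda_m}m,\qquad \operatorname{avg}_\omega|\tilde h(\omega)|^2=1 .$$
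So some $\omega$ satisfies
$$m\|f^\omega\|^2+mV(f^\omega)/\lambda_m\le2|\tilde h(\omega)|^2 .$$
If $\lambda_m=0$, then every $V(f^\omega)$ is zero and we omit that term. In either case $\tilde h(\omega)\neq0$, and $g=f^\omega/\tilde h(\omega)$ has the required properties. □

The filter $g$ need not be known. Let $s_k=1$ if $\cos\omega k\ge0$, and $s_k=-1$ otherwise. This wave has period $4m$. Define
$$F(z)=\frac1{4m}\sum_{k=4m+1}^{8m}e^{-i\omega k}z_k .$$
Then $F$ vanishes on constants. Also $\operatorname{Re}F(s)\ge\frac12$, because $|\cos|\ge\cos^2$.

A *segment* consists of $8m$ consecutive measurements, which we index by $1,\dots,8m$. From a segment $y$, form the residuals
$$r_k=y_{k+4m}-y_k,\qquad 1\le k\le4m .$$
This reuse of the measurement made one period earlier cancels every periodic signal. Let $\hat g$ be the minimum-norm solution of the constrained least-squares problem
$$\min_{g\in\mathcal G_\omega}\ \sum_{k=2m+1}^{4m}|(g*r)_k|^2, \tag{2}$$
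and set
$$T_\omega(y)=\operatorname{Re}\big[F(\hat g*y)/F(s)\big].$$

Problem (2) is a norm-constrained version of the filter of (Capon 1969). It has as many unknowns as equations, but overfitting does no harm, whatever the noise. The proof interchanges the fitted and the ideal filter, an idea from adaptive denoising (Juditsky and Nemirovski 2009).

**Lemma 2** *For all $e\in\mathbb R^{8m}$, $a,b\in\mathbb R$ and $g\in\mathcal G_\omega$,*
$$T_\omega(a+bs+e)=b+T_\omega(e),\qquad T_\omega(e)^2\le\frac{16}m\sum_{k=2m+1}^{8m}|(g*e)_k|^2 .$$

*Proof:* Adding $a+bs$ changes neither $r$ nor $\hat g$. Also $F(\hat g*u)=F(u)$ for every $4m$-periodic $u$. This gives the identity.

For the inequality, put $z=\hat g*e$, $v=g*e$ and $\|v\|^2=\sum_{k=2m+1}^{8m}|v_k|^2$. Convolutions commute, so $g*z=\hat g*v$ on $4m<k\le8m$. By Cauchy–Schwarz,
$$|F(g*z)|\le\|\hat g\|_1\,\|v\|/\sqrt{4m}\le\|v\|/\sqrt m .$$
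On the other hand,
$$F(g*z)=\sum_jg_je^{-i\omega j}\,\frac1{4m}\sum_{k=4m+1-j}^{8m-j}e^{-i\omega k}z_k .$$
The coefficients $g_je^{-i\omega j}$ sum to one, and $e^{-i\omega k}$ has period $4m$. Therefore
$$|F(g*z)-F(z)|\le\frac{\|g\|_1}{4m}\sum_{k=2m+1}^{4m}|z_{k+4m}-z_k| .$$
By the optimality of $\hat g$ in (2),
$$\sum_{k=2m+1}^{4m}|z_{k+4m}-z_k|^2\le\sum_{k=2m+1}^{4m}|v_{k+4m}-v_k|^2\le2\|v\|^2 .$$
Cauchy–Schwarz now gives $|F(g*z)-F(z)|\le\|v\|/\sqrt m$. Thus $|F(z)|\le2\|v\|/\sqrt m$, and $|F(s)|\ge\frac12$ completes the proof. □

Combining the lemmas gives the estimate on which both algorithms rest. For any $K$ disjoint segments at fixed times, with noise vectors $\epsilon^{(1)},\dots,\epsilon^{(K)}$, there is a nonrandom $\omega^*\in\Omega_m$ such that
$$\frac1K\sum_{i=1}^KE\,T_{\omega^*}(\epsilon^{(i)})^2\le\frac{192\,\lambda_m}m. \tag{3}$$

Comparisons are turned into a minimizer by a finite-difference Newton method. The following standard lemma is proved in Appendix 1.

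**Lemma 3** *There is a deterministic procedure with rounds $i=I,I-1,\dots,0$, where $2^I\le C\log(1/\delta)$, with the following properties. Round $i$ requests at most $C$ comparisons, at a tolerance $\eta_i\ge c\,\delta^{(3/2)2^{-i}}$. If every answer is within its tolerance, the output is within $\delta$ of $\theta^*$.*

**Algorithm 1 (SW-1K)** *Run the procedure of Lemma 3. Answer a request $(x,x')$ in round $i$ as follows.*

1. *Take $m=m_i:=m(c'2^{-i/2}\eta_i)$, where $c'$ is a small constant.*
2. *From the second moments of the next segment, choose $\omega$ by Lemma 1, so that (3) holds with $K=1$.*
3. *Measure at $x$ when $s_k=1$ and at $x'$ when $s_k=-1$. Return $T_\omega(y)$.*

## 3 MINIMAX COMPLEXITY AND COMPARISON

In linear system identification, it is classical that inputs should be placed where a known noise is weakest (Mehra 1974). The next theorem is the counterpart for sequential optimization. It provides the benchmark for Section 4.

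**Theorem 1**

*(a) Let the noise be zero-mean, stationary and Gaussian. Suppose an algorithm, which may know the law of the noise, succeeds within $n$ measurements with probability at least $3/4$ for every $L\in\mathcal L$. Then $n\ge c\,m_\delta$.*

*(b) For any noise with known second moments and $m_\delta<\infty$, SW-1K succeeds within $Cm_\delta\log\log(1/\delta)$ measurements with probability at least $3/4$. If also $\sup_kE\epsilon_k^2\le\sigma^2$ and $m_\delta\ge\delta^{-b}$ for some $b>0$, the bound improves to $C_{b,\sigma}m_\delta$.*

*Proof:* (a) Let $\bar\mu=(\mu+M)/2$, and let $\phi$ be smooth and compactly supported with $\|\nabla\phi(0)\|=1$. Put
$$L_0(\theta)=\tfrac{\bar\mu}2\|\theta\|^2,\qquad L_1(\theta)=L_0(\theta)-\kappa u^3\phi(\theta/u),\qquad u^2=3M\delta/\kappa, \tag{4}$$
where $\kappa$ is chosen so that $\kappa\|\phi^{(3)}\|\le\rho$. For small $\delta$, both functions belong to $\mathcal L$. Since $\|\nabla L_1(0)\|=3M\delta$, their minimizers are at least $3\delta$ apart. Moreover, $\bar\eta:=\sup|L_1-L_0|$ is a constant multiple of $\delta^{3/2}$.

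If $\lambda_n=0$, then $m_\delta\le n$. Otherwise write the covariance matrix of $(\epsilon_1,\dots,\epsilon_n)$ as $RR^T$ with $R$ lower triangular. Extend the run to $n$ measurements if it stops earlier, and put $d_k=(L_1-L_0)(x_k)$.

Given the past and $x_k$, the measurement $y_k$ is Gaussian with variance $R_{kk}^2$ under both functions. The two conditional means differ by $R_{kk}(R^{-1}d)_k$. By the chain rule, the Kullback–Leibler divergence between the two runs is
$$\tfrac12E\|R^{-1}d\|^2\le\frac{n\bar\eta^2}{2\lambda_n}. \tag{5}$$
Success under both functions forces a total variation distance of at least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$. Hence $n\ge m(\bar\eta)\ge c\,m_\delta$, by (1).

(b) The data of a segment have the form $a+\gamma s+\epsilon$. By Lemma 2, (3) and Markov's inequality, an answer in round $i$ misses its tolerance with probability at most $192c'^22^{-i}$. For small $c'$, these probabilities sum to at most $1/4$.

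The bounds in Lemma 3 give $2^{-i/2}\eta_i\ge c\delta^{3/2}$. So $m_i\le Cm_\delta$ by (1), and the first claim follows. Under the additional hypotheses we also have
$$m_i\le1+C\sigma^2\log(1/\delta)\,\delta^{-3\cdot2^{-i}} .$$
The rounds with $3\cdot2^{-i}\le b/2$ then cost at most $C_{b,\sigma}\delta^{-b}$ in total. There are at most $C_b$ other rounds. □

For zero-mean Gaussian noise, part (b) has a mean-square version. The bound in Lemma 2 is then a nonnegative Gaussian quadratic form $X$, for which $P(X>tEX)\le\sqrt2e^{-t/4}$. Multiplying every $m_i$ by $C\log(1/\delta)$ thus reduces the failure probability to $\delta^2$. After projection onto the unit ball, $E\|\hat\theta-\theta^*\|^2\le5\delta^2$.

We compare this with the randomly perturbed recursion
$$\theta_{k+1}=\theta_k-a_k\,\frac{L(\theta_k+c_k\Delta_k)+\epsilon_k-\bar L_k}{c_k}\,\Delta_k. \tag{6}$$
Here the $\Delta_k$ are independent and uniform on $\{\pm1\}^p$, and the baseline $\bar L_k$ is any function of the past. This covers SPSA2-1UR of (Abdulla and Bhatnagar 2006), averages of stored measurements, and baselines fitted by regression.

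**Proposition 1** *Suppose $\operatorname{var}(\epsilon_k\mid\epsilon_1,\dots,\epsilon_{k-1})\ge v>0$. Let $\theta_1\ne0$, the gains $a_k$, and the spacings $0<c_k\le\bar c$ be deterministic. Then for $L=L_0$ and every baseline,*
$$E\|\theta_{n+1}\|^2\ge\big(\|\theta_1\|^{-2}+n\bar\mu^2\bar c^2/(pv)\big)^{-1}.$$

*Proof:* Given the past, the gradient estimate in (6) has mean $\bar\mu\theta_k$ and total variance at least $pv/\bar c^2$. With $V_k=E\|\theta_k\|^2$, this gives
$$V_{k+1}\ge(1-a_k\bar\mu)^2V_k+a_k^2pv/\bar c^2\ge\big(V_k^{-1}+\bar\mu^2\bar c^2/(pv)\big)^{-1},$$
where the second step minimizes over $a_k$. Iterating proves the claim. □

For example, let $\epsilon_k=\xi_k+\xi_{k-1}$, where $\xi$ is standard Gaussian white noise. Then $\lambda_m=4\sin^2(\pi/(2m+2))$, so $m_\delta\asymp1/\delta$. Deterministic perturbations attain root mean square error $n^{-1}$ up to logarithms. No recursion covered by Proposition 1 improves on $n^{-1/2}$.

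## 4 ALGORITHM SW-1A

We now drop all knowledge of the noise; 'A' stands for adaptive. Lemma 2 already removes the need to know the filter. It remains to choose $\omega$ and $m$, and to decide when an answer can be trusted.

Frequencies are learned by multiplicative weights (Littlestone and Warmuth 1994), updated on randomly selected segments as in (Cesa-Bianchi, Lugosi, and Stoltz 2005). A single random sign per segment makes the errors symmetric under any noise, as in the confidence sets of (Campi and Weyer 2010). An interval around the median is then short even if only a vanishing fraction of the estimates are accurate (Devroye, Lattanzi, Lugosi, and Zhivotovskiy 2023). This tolerance permits very aggressive weight updates, which reduce the overhead from $\log m$ to $\log m/\log\log m$.

The algorithm serves any deterministic procedure that requests at most $S$ comparisons at tolerance $2\eta$. Fix $\alpha\in(0,1)$, and let $q_\alpha\ge4096$ be a sufficiently large constant.

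**Algorithm 2 (SW-1A)** *In epoch $j=1,2,\dots$, put $m=2^j$. Let $q=q_j$ be the least integer such that*
$$q\ge\max(q_\alpha,32S),\qquad q^6\log(1+q)\ge8\log(2m). \tag{7}$$
*Give every $\omega\in\Omega_m$ weight one. The epoch consists of $q^2$ groups of $q^4$ segments each. Throughout a group, let $(x,x')$ be the pending request.*

1. *For each segment, toss a fair coin to choose between two actions.*
   - *Listen. Measure only at $x$. For every $\omega$ with $|T_\omega(y)|\le\eta$, multiply the weight of $\omega$ by $1+q$.*
   - *Probe. Draw $\omega$ in proportion to the weights, and draw a fair sign $\chi$. Measure at $x$ when $\chi s_k=1$ and at $x'$ otherwise. Record $Z=\chi T_\omega(y)$.*
2. *At the end of the group, let $D(u)=\sum\operatorname{sign}(Z-u)$, summed over its probes, with $\operatorname{sign}0=0$. Put $\tau=q^{5/2}$. If some $z$ satisfies*
$$D(z-2\eta)>\tau\quad\text{and}\quad D(z+2\eta)<-\tau, \tag{8}$$
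*answer the request with such a $z$. Otherwise leave it pending.*
3. *Stop when the procedure has all its answers.*

### 4.1 Convergence Analysis

The following result uses no property of $L$. Write $\psi(x)=\log(x+16)/\log\log(x+16)$.

**Proposition 2** *For every noise satisfying Assumption 2, the probability that SW-1A ever gives an answer with error above $2\eta$ is at most $\alpha$. If $m(\eta)<\infty$, then with probability at least $1-\alpha$ it answers all requests within tolerance, using at most*
$$C_\alpha\, m(\eta)\,\big(S^6+\psi(m(\eta))\big)$$
*measurements.*

*Proof:* Let the algorithm continue after stopping, with a dummy request. All segments then occur at fixed times.

*Validity.* By Lemma 2, a listening segment $i$ reveals $T_\omega(\epsilon^{(i)})$ for every $\omega$. A probe gives
$$Z-\gamma=\chi\,T_\omega(\epsilon^{(i)}).$$
In particular, the weights do not depend on the signs $\chi$. Define
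$$Q_i=\{\omega:|T_\omega(\epsilon^{(i)})|\le\eta\},$$
and call a probe *good* if its frequency lies in $Q_i$. In a given group, let $D'$ be the part of $D(\gamma)$ contributed by the probes that are not good.

Condition on the noise, the coins and the frequencies. Then $D(\gamma)$ and $D'$ are each a sum of at most $q^4$ independent fair signs. By Hoeffding's inequality, each exceeds $\tau$ in absolute value with probability at most $2e^{-q/2}$.

Condition (7) implies $q_j\ge\max(q_\alpha,j^{1/7})$. We may therefore fix $q_\alpha$ so that $\sum_j4q_j^2e^{-q_j/2}\le\alpha/4$. With probability at least $1-\alpha/4$,
$$|D(\gamma)|\le\tau\ \text{ and }\ |D'|\le\tau\quad\text{in every group of every epoch.} \tag{9}$$
Since $D$ is nonincreasing, (8) and (9) imply $|z-\gamma|<2\eta$. This proves the first claim.

If a group has $G$ good probes, then
$$D(\gamma-2\eta)\ge G+D',\qquad D(\gamma+2\eta)\le-G+D' .$$
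Under (9), every group with $G>2\tau$ therefore produces an answer, because $z=\gamma$ satisfies (8).

*A frequency that is usually good.* Consider the first epoch with $m\ge m(\eta\sqrt\alpha/40)$. Apply (3) to its $K=q^6$ segments. The expected fraction of segments with $\omega^*\notin Q_i$ is at most $192\alpha/1600$. With probability at least $1-\alpha/2$, we thus have $\omega^*\in Q_i$ for at least $3K/4$ segments. Fix a noise sequence for which this holds.

*Counting good probes.* Let $U$ be the number of listening segments with $\omega^*\in Q_i$. By Hoeffding's inequality, $U\ge K/4$ except with probability $e^{-K/32}$.

Let $\pi_i$ be the fraction of the total weight carried by $Q_i$ just before segment $i$. Listening multiplies the total weight by $1+q\pi_i$. The final weight of $\omega^*$ is at most the final total, so
$$(1+q)^U\le2m\exp\Big(q\sum_{i\text{ listening}}\pi_i\Big).$$
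When $U\ge K/4$, this and (7) give
$$\sum_{i\text{ listening}}\pi_i\ge\frac{K\log(1+q)}{8q}\ge\frac{q^5}8 .$$

The variables
$$\mathbf 1\{i\text{ is a good probe}\}-\pi_i\mathbf 1\{i\text{ is listening}\}$$
are martingale differences bounded by one, since both terms have conditional mean $\pi_i/2$. By Azuma's inequality, their sum is at least $-q^5/16$ except with probability $e^{-q^4/512}$. The epoch then contains at least $q^5/16$ good probes. For large $q_\alpha$, the last two exceptional probabilities sum to at most $\alpha/4$.

The groups with $G\le2\tau$ contain at most $2q^{9/2}$ good probes in total, and no group contains more than $q^4$. The number of groups with $G>2\tau$ is therefore at least
$$q/16-2\sqrt q\ge q/32\ge S .$$
So, with probability at least $1-\alpha$, all requests are answered correctly by the end of this epoch.

*Cost.* The $q_j$ are nondecreasing, so at most $16mq^6$ measurements have been made by then. By (1), $m\le C_\alpha m(\eta)$. By (7), $q^6\le C_\alpha(S^6+\psi(m(\eta)))$. □

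**Theorem 2** *Run SW-1A with the procedure of Lemma 3. It takes as input only $\delta$, $\alpha$ and the constants of Assumption 1. For every $L\in\mathcal L$ and every noise satisfying Assumption 2:*

*(a) The probability that it stops with $\|\hat\theta-\theta^*\|>\delta$ is at most $\alpha$.*

*(b) If the noise has finite second moments and $m_\delta<\infty$, then with probability at least $1-\alpha$ it succeeds within*
$$C_\alpha\,m_\delta\,\frac{\ell}{\log\ell}$$
*measurements. The constant $C_\alpha$ does not depend on the noise.*

*Proof:* Lemma 3 allows $2\eta=c\delta^{3/2}$ and $S\le C\log\log(1/\delta)\le C\log\ell$. By (1), $m(\eta)\le Cm_\delta$. Both $S^6$ and $\psi(m(\eta))$ are then at most $C\ell/\log\ell$, and Proposition 2 applies. □

By Theorem 1(a), this one algorithm is within a factor $O(\ell/\log\ell)$ of the minimax complexity for every zero-mean stationary Gaussian noise. No mixing, ergodicity or regularity of the spectrum is required.

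## 5 THE COST OF UNKNOWN CORRELATION

**Theorem 3** *Fix a sufficiently small $\delta$ and any algorithm. The algorithm may depend on $\delta$, but not on the noise.*

*(a) There are $L\in\mathcal L$ and a zero-mean Gaussian noise, not necessarily stationary, with $m_\delta<\infty$, for which the probability of success within $c\,m_\delta\,\ell/\log\ell$ measurements is less than $2/3$.*

*(b) There are $L\in\mathcal L$ and a zero-mean stationary Gaussian noise of variance at most one for which the same holds with $c\,m_\delta\,\ell/(\log\ell)^2$ measurements.*

*Proof:* Take $L_0,L_1$ from (4), and let $n=\lfloor\bar\eta^{-2}/100\rfloor\asymp\delta^{-3}$. Appendix 2 (for $\nu=1$) and Appendix 3 (for $\nu=2$) construct a randomly chosen Gaussian noise law with two properties as $\delta\to0$.

(i) After averaging over the choice of law, the first $n$ measurements under $L_0$ and under $L_1$, together with the algorithm's random numbers, are within $1/8+o(1)$ in total variation.

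(ii) With probability $1-o(1)$, the chosen law has $m_\delta\le Cn(\log\log n)^\nu/\log n$.

The laws in Appendix 3 are stationary with variance at most one.

No output is within $\delta$ of both minimizers. By (i), the probability of success within $n$ measurements, averaged over the law and the two functions, is at most $9/16+o(1)$. It is therefore less than $2/3$ for one of the functions and some law satisfying the bound in (ii). For that law $\ell\asymp\log n$, and so $n\ge c\,m_\delta\,\ell/(\log\ell)^\nu$. □

Part (a) shows that the order of the overhead in Theorem 2(b) is optimal. For stationary Gaussian noise alone, the upper and lower bounds differ by a factor $\log\ell$.

## 6 EXAMPLES

Table 1 evaluates $m_\delta$ for several kinds of noise. Theorem 2 applies to each row, without the algorithm being told which row holds. Spectral densities are normalized so that unit white noise has $f\equiv1$.

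**Table 1: The benchmark $m_\delta$ as $\delta\to0$**

| Noise | $m_\delta$ |
|---|---|
| Stationary, with $f_{\min}=\operatorname{ess\,inf}f>0$ | $\sim f_{\min}\,\delta^{-3}$ |
| Stationary, with $f(\omega)=(2+2\cos\omega)^a$ for an integer $a\ge1$ | $\asymp\delta^{-3/(2a+1)}$ |
| Stationary, with no spectral mass on some interval | $O(\log(1/\delta))$ |
| White noise of variance $\sigma^2$, plus a sequence obeying a homogeneous linear recurrence of order $d$ with constant coefficients | $\le d+1+\sigma^2\delta^{-3}$ |

The first row uses $\lambda_m\downarrow f_{\min}$ (Grenander and Szegő 1958). For a unit-variance first-order autoregression with coefficient $\varrho\in(0,1)$, we have $f_{\min}=(1-\varrho)/(1+\varrho)$. Slow mixing thus lowers the cost.

The second row uses $\lambda_m\asymp m^{-2a}$ (Parter 1961). In the Gaussian case, the minimax error in probability is of order $n^{-(2a+1)/3}$. The third row follows by applying the filter of Appendix 3 with a fixed bandwidth.

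For the last row, take $h$ to be the normalized coefficients of the recurrence. This row includes polynomial drifts and sums of sinusoids with unknown frequencies. Their amplitudes do not enter the bound.

## 7 FUTURE DIRECTIONS

Three questions remain. The first is the exact overhead for stationary Gaussian noise, which lies between $\ell/(\log\ell)^2$ and $\ell/\log\ell$. The second is the dependence on $p$. Our procedure makes one comparison at a time, whereas simultaneous perturbations could use several quiet frequencies at once. The third concerns noise that responds to the points measured, as in a controlled Markov chain. Assumption 2 excludes this case, and the exact cancellation in Lemma 2 no longer holds there.

## Appendix 1

We prove Lemma 3. Central first and second differences at $\theta$, with spacing $u\le1$, are linear combinations of $O(p^2)$ comparisons. If these have tolerance $u^3$, Taylor's theorem gives estimates with
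$$\|\hat G-\nabla L(\theta)\|\le Cu^2,\qquad\|\hat H-\nabla^2L(\theta)\|\le Cu .$$
Let $\theta'=\theta-\hat H^{-1}\hat G$, or $\theta'=\theta$ if $\hat H$ is singular. For small $u$ the inverse exists and is bounded. With $e=\theta-\theta^*$,
$$\hat H(\theta'-\theta^*)=(\hat H-\nabla^2L(\theta))e+(\nabla^2L(\theta)e-\nabla L(\theta))+(\nabla L(\theta)-\hat G).$$
Hence there is $C_0\ge1$ such that $\|e\|\le u\le1/C_0$ implies $\|\theta'-\theta^*\|\le C_0u^2$.

Put $u_i=C_0^{-1}(C_0\delta)^{2^{-i}}$, so that $u_0=\delta$ and $u_i=C_0u_{i+1}^2$. Let $I$ be the first index with $C_0u_I\ge\frac12$. Then $2^I\le C\log(1/\delta)$.

Round $I$ starts at the origin and iterates $\theta\leftarrow\theta-\hat G/M$ with a small constant spacing $u$. Each step contracts the error by the factor $1-\mu/M$, up to an additive $Cu^2$. A bounded number of steps brings the error below $1/(2C_0)\le u_I$.

Each round $i<I$ takes one Newton step with spacing $u_{i+1}$, and so leaves an error of at most $u_i$. Its tolerance is $u_{i+1}^3\ge C_0^{-3}\delta^{(3/2)2^{-i}}$. □

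## Appendix 2

We construct the noise for Theorem 3(a). Many frequencies start out quiet. They become noisy at random, faster than an algorithm can profit from them, but at least one stays quiet to the end.

Put
$$r=\lceil\log n\rceil,\quad w=\frac{\log r}r,\quad B=\Big\lfloor\frac{\log n}{100w}\Big\rfloor,\quad N=\lceil n/B\rceil,\quad J=\lfloor n^{1/10}\rfloor,\quad m=2rN .$$
Then $m\asymp n\log\log n/\log n$. Let $a_0=1$, let $a_j=e^{wj}-e^{w(j-1)}$ for $1\le j\le r$, and let $a_j=0$ otherwise. We have
$$\sum_ja_j=r,\qquad\sum_{j\ge1}a_je^{-3wj}\le\frac{e^{-2w}}{1+e^{-w}}\le\frac12. \tag{10}$$

Let $A_0$ consist of $J$ multiples of $2\pi/N$ in $[1,2]$, spaced at least $1/(2J)$ apart. Obtain $A_b$ from $A_{b-1}$ by keeping each element independently with probability $e^{-6w}$. Since $e^{-6wB}\ge n^{-0.06}$, the set $A_B$ is nonempty with probability $1-o(1)$.

Split $\{1,\dots,BN\}$ into $B$ consecutive blocks of length $N$. For a real sequence $z$, let
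$$\hat z_b(\omega)=N^{-1/2}\sum_{k\in\text{block }b}z_ke^{-i\omega k},\qquad U_b[z](\omega)=\sum_{j=1}^ra_j\hat z_{b-j}(\omega),$$
with $\hat z_b=0$ for $b\le0$. For $k$ in block $b$, put
$$(\mathcal Uz)_k=2N^{-1/2}\operatorname{Re}\sum_{\omega\in A_b}e^{i\omega k}U_b[z](\omega).$$
Define the noise recursively by $\epsilon=\xi-\mathcal U\epsilon$, where $\xi$ is standard Gaussian white noise. Given the sets $A_b$, this noise is zero-mean Gaussian.

The vectors $N^{-1/2}e^{\pm i\omega k}$, for $\omega\in A_0$, are orthonormal on each block. Hence
$$\hat\epsilon_b(\omega)=\hat\xi_b(\omega)-\mathbf 1\{\omega\in A_b\}\,U_b[\epsilon](\omega). \tag{11}$$

*Property (i).* Extend the run to $BN\le2n$ measurements, and reveal $A_b$ at the start of block $b$. Given the past, $y_k$ is Gaussian with variance one. Its conditional means under $L_0$ and $L_1$ differ by $(d+\mathcal Ud)_k$, where $d_k=(L_1-L_0)(x_k)$. Block $b$ therefore contributes at most
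$$N\bar\eta^2+2E\sum_{\omega\in A_b}|U_b[d](\omega)|^2$$
to the Kullback–Leibler divergence. By Cauchy–Schwarz and (10),
$$|U_b[d](\omega)|^2\le\tfrac12\sum_{j\ge1}a_je^{3wj}|\hat d_{b-j}(\omega)|^2 .$$
The coefficient $\hat d_{b-j}(\omega)$ is determined by the end of block $b-j$. To belong to $A_b$, the frequency must survive $j$ further independent trials. With Bessel's inequality, this gives
$$E\sum_{\omega\in A_b}|\hat d_{b-j}(\omega)|^2\le e^{-6wj}N\bar\eta^2 .$$
By (10) again, each block contributes at most $\frac32N\bar\eta^2$. The total divergence is at most $3n\bar\eta^2\le0.03$, and Pinsker's inequality gives (i).

*Property (ii).* Fix the sets $A_b$ with some $\omega^*\in A_B$. Induction using (10) and (11) shows that $\hat\epsilon_b(\omega)$ has $L^2$ norm at most $2e^{3wb}$. So every $U_b[\epsilon](\omega)$ has $L^2$ norm at most $n^{0.03}$.

Let $W_j=\sum_{i=0}^{r-1}a_{j-i}$, which is supported on $0\le j<2r$. Then
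$$W_0=1,\qquad\sum_jW_j=r^2,\qquad\|W\|^2\ge r^3/2,\qquad\sum_j(W_j-W_{j-1})^2\le4r^2 .$$
By (11),
$$\sum_jW_j\,\hat\epsilon_{b-j}(\omega^*)=\sum_{i=0}^{r-1}\hat\xi_{b-i}(\omega^*), \tag{12}$$
and the right side has $L^2$ norm at most $\sqrt r$.

Take $h_j=N^{-1/2}W_{\lfloor j/N\rfloor}e^{i\omega^*j}$ for $0\le j<m$. For $m\le k\le BN$,
$$(h*\epsilon)_k=e^{i\omega^*k}N^{-1/2}\sum_tW_{\lfloor(k-t)/N\rfloor}\,e^{-i\omega^*t}\epsilon_t .$$
Within a block, the envelope $t\mapsto W_{\lfloor(k-t)/N\rfloor}$ takes at most two consecutive values $W_j,W_{j-1}$, each on an interval. Write it as its block average plus a remainder $R(t)$. The remainder has mean zero on each block, is bounded there by $|W_j-W_{j-1}|\le r$, and vanishes outside $2r+1$ blocks. There are three contributions to $(h*\epsilon)_k$.

- The block averages give a convex combination of two consecutive instances of (12). Its $L^2$ norm is at most $\sqrt r$.
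- The remainder applied to $\xi$ has $L^2$ norm at most $2r$.
- The remainder applied to $\mathcal U\epsilon$ is a sum of the variables $U_b[\epsilon](\omega)$ and their conjugates, with coefficients $N^{-1}\sum_{t\in\text{block }b}R(t)e^{i(\pm\omega-\omega^*)t}$. The coefficient at $+\omega^*$ is zero. Summing geometric series bounds each other coefficient by $CrJ/N$. The total $L^2$ norm is at most $Cr^2J^2n^{0.03}/N=o(1)$.

Thus $E|(h*\epsilon)_k|^2\le16r^2$ for large $n$. The real filter $h'=\operatorname{Re}h$ obeys the same bound. It has $\|h'\|^2=\|W\|^2/2\ge r^3/4$ and $h'_0\ne0$.

For $k>BN$, define $\epsilon_k$ by $(h'*\epsilon)_k=0$. This extension is Gaussian and does not affect the first $n$ measurements. Its variances may grow without bound, which Theorem 2 permits. We obtain $\lambda_m\le64/r$. Since $m\delta^3\asymp\log\log n/\log n$, it follows that $m_\delta\le m$ for small $\delta$. □

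## Appendix 3

We construct the noise for Theorem 3(b) by hiding a narrow notch in a flat spectrum. The analysis uses the second-moment method for mixtures (Ingster and Suslina 2003).

Put
$$\Lambda=\log n,\qquad w=\frac{\log n}{n\log\Lambda},\qquad J=\lfloor\sqrt n\rfloor,\qquad\omega_j=1+j/J\quad(1\le j\le J).$$
Let $I_j$ be the set of frequencies within $w$ of $\pm\omega_j$. Choose $j$ uniformly, and let the noise have spectral density $1-(1-1/\Lambda)\mathbf 1_{I_j}$.

*Property (i).* Let $P_j$ be the $n\times n$ Toeplitz matrix with symbol $\mathbf 1_{I_j}$. Then $0\preceq P_j\preceq I$ and $\operatorname{tr}P_j=2nw/\pi$. For $j\ne k$,
$$\operatorname{tr}(P_jP_k)=\frac1{4\pi^2}\int_{I_j}\int_{I_k}\Big|\sum_{t=1}^ne^{it(u-v)}\Big|^2du\,dv\le Cw^2J^2 .$$
Let $Y_j$ be the likelihood ratio of the first $n$ noise values under law $j$, relative to white noise. A Gaussian integral gives, under white noise,
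$$E[Y_jY_k]=\det\big(I-(1-1/\Lambda)^2P_jP_k\big)^{-1/2}\le\Lambda^{\operatorname{tr}(P_jP_k)/2}.$$
The inequality holds because the eigenvalues $x$ of $P_jP_k$ lie in $[0,1]$, where $1-(1-1/\Lambda)x\ge\Lambda^{-x}$.

The right side is at most $n^{1/\pi}$ for $j=k$, and is $1+o(1)$ uniformly for $j\ne k$. The chi-square divergence of the mixture from white noise is therefore at most $n^{1/\pi}/J+o(1)=o(1)$. Under white noise, (5) and Pinsker's inequality bound the distance between the two runs by $1/20$. This proves (i).

*Property (ii).* Let $b=\lceil2\pi/w\rceil$, $r=\lceil\log\Lambda\rceil$ and $m=rb$. Let $h$ be the $r$-fold convolution of the filter $(e^{i\omega_jt}/b)_{0\le t<b}$. Its response at $\omega_j$ is one, so $\|h\|^2\ge1/m$. At circular distance $u$ from $\omega_j$, its response has modulus at most $(\pi/(bu))^r$. The fraction of its energy outside $I_j$ is thus at most
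$$\frac m\pi\int_w^\infty\Big(\frac\pi{bu}\Big)^{2r}du\le\frac{mw\,4^{-r}}{\pi(2r-1)}\le4^{1-r}\le\frac4\Lambda .$$
Hence $\lambda_m\le5/\log n$. Finally, $m\asymp n(\log\log n)^2/\log n$, so $\lambda_m\le m\delta^3$ for small $\delta$. Thus $m_\delta\le m$. □
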